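\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Exc}{\mathrm{Excess}_T}
\newcommand{\CCV}{\mathrm{CCV}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{CLIC: Optimal online learning with Convex Losses and Inconsistent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Constrained Online Convex Optimization (COCO) is usually analyzed under the assumption that some action satisfies every constraint. We remove this assumption for constraints that arrive in random order, while the losses remain adversarial. Let $B$ be the least cumulative squared violation of any fixed action in $\R^n$. The learner competes with the best action among those that attain $B$. Our algorithm, CLIC, has expected regret $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex ones. Its expected cumulative squared violation is
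\[
B+O\Bigl(\min\bigl\{\,n\log T,\ \log T+\sqrt{B\log T}\,\bigr\}\Bigr).
\]
It needs no Slater point, no error bound and no knowledge of $B$. For convex losses, each term in the minimum has a matching lower bound. The random order cannot be dropped, and a logarithmic excess is impossible for unsquared violations. If the constraints happen to be consistent, the guarantees hold in every order.
\end{abstract}

\section{Introduction}

In round $t=1,\dots,T$ of Constrained Online Convex Optimization (COCO), a learner commits to a point $x_t$ of a convex set $\K\subset\R^n$. It then sees a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. Following \citet{yuan2018} and \citet{clasp}, we charge violations quadratically. With $g_t^+=\max\{0,g_t\}$, write
\[
\ell_t=(g_t^+)^2,\qquad L_t=\sum_{j=1}^t\ell_j,\qquad \CCV_{T,2}=\sum_{t=1}^T\ell_t(x_t).
\]
Regret is normally measured against the best action that satisfies all $T$ constraints. When constraints come from data, a single bad sample can leave no such action.

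\citet{clasp} meet this difficulty when they test their algorithm, CLASP, on real data. They train a support vector machine on a shuffled, non-separable dataset, and they remark that the feasibility assumption of their analysis fails there. We ask what can be guaranteed in that situation.

The squared penalty provides a comparator that always exists. Let
\[
B=\min_{x\in\K}L_T(x),\qquad \Z=\argmin_{x\in\K}L_T(x)
\]
be the least violation and the set of least-squares solutions of the constraints. The learner should control both
\begin{equation}\label{eq:goal}
\Reg=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\Z}\sum_{t=1}^Tf_t(u)
\quad\text{and}\quad
\Exc=\CCV_{T,2}-B .
\end{equation}
For consistent constraints, $B=0$ and these are the usual metrics. In general a violated constraint no longer rules out a comparator. Moreover, $\Z$ depends discontinuously on the data, and the very last constraint can move it across $\K$.

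\subsection{Related Work}

\paragraph{Consistent constraints.}
For the linear metric $\CCV_{T,1}=\sum_tg_t^+(x_t)$, regret $O(\sqrt T)$ is compatible with violation $O(T^{3/4})$ \citep{guo2022} and $O(\sqrt T\log T)$ \citep{sinha2024}. \citet{bala2026} obtain $O(T^{1/3})$ in the plane. In any fixed dimension, \citet{sarkar2026} obtain $O(\sqrt T)$, and $O(\log T)$ for strongly convex losses.

For the squared metric, CLASP has regret $O(T^{\max\{\beta,1-\beta\}})$ with $\CCV_{T,2}=O(T^{1-\beta})$, and both are $O(\log T)$ for strongly convex losses. Consistency is essential to that algorithm. On $\K=[0,1]$, shuffle $T/2$ copies each of $x\le0$ and $1-x\le0$. Then $B=T/4$. CLASP projects onto the latest constraint, so it jumps between the endpoints and pays at least $T/2$ in expectation.

\paragraph{Weaker forms of feasibility.}
\citet{mannor2009} showed that one cannot compete with actions that satisfy adversarial constraints only on average. Work on stochastic constraints assumes a point that is feasible in expectation, with Slater's condition \citep{yu2017} or without it \citep{yu2026}. Given a violation budget, \citet{sarkar2025} use $O(\log T)$ times the budget plus $\widetilde O(\sqrt T)$. \citet{supantha2025} allow moving comparators, with bounds that grow with their path length. These results do not compare the learner's violation with the unknown optimum $B$ at ratio one.

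\paragraph{Ordered objectives and random order.}
Optimizing over the least-violating points is an established offline remedy for infeasibility \citep{dai2023}. It is a case of simple bilevel optimization, where a common device is to estimate the lower-level optimum by an auxiliary run \citep{jiang2023}. \citet{blum2020} study primary and secondary losses for finitely many experts, under a different benchmark. \citet{garber2020} and \citet{sherman2021} study online optimization of one objective in random order.

\subsection{Contributions}

We introduce CLIC, an algorithm for Convex Losses and Inconsistent Constraints. Set
\[
\Lambda=\ln T,\qquad \Psi(b)=\min\bigl\{n\Lambda,\ \Lambda+\sqrt{b\Lambda}\bigr\}.
\]
\begin{itemize}[leftmargin=*]
\item \textbf{No feasibility assumption.}
For any list of constraints in random order and adaptive convex losses, CLIC has $\E\,\Reg\le2\sqrt T+3$ and $\E\,\Exc=O(\Psi(B))$ (Theorem~\ref{thm:main}). In fixed dimension the excess is logarithmic even if $B$ is of order $T$. We know of no earlier guarantee for the pair~\eqref{eq:goal} with inconsistent constraints.

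\item \textbf{Strongly convex losses.}
The regret falls to $O(\log T)$ with the same excess. In fixed dimension, both logarithmic rates of CLASP therefore survive without feasibility.

\item \textbf{Optimality.}
The term $n\log T$ is unavoidable (Theorem~\ref{thm:fixed}). In high dimension, any regret bound $T^{1-\varepsilon}$ forces excess $\Omega(\log T+\sqrt{B\log T})$ (Theorem~\ref{thm:free}). In adversarial order, the two quantities in~\eqref{eq:goal} cannot both be sublinear (Proposition~\ref{prop:order}).

\item \textbf{Method.}
The Lagrange multiplier is a bet that the learner's point is worse than its midpoint with an auxiliary point. The winnings are credited against regret, and their logarithm controls the excess. A history term makes every least-squares solution conditionally optimal in each round of a random permutation.
\end{itemize}

Several ingredients are borrowed. The updates are Online Newton Steps \citep{hazan2007}. Multipliers that grow exponentially with the violation appear in \citet{sinha2024}, and the betting view of online learning in \citet{orabona2016}. Midpoints are used to cancel variance terms by \citet{hoeven2023}. The history term applies to functions a martingale correction known for sampling without replacement \citep{serfling1974,waudby2020}.

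\section{Preliminaries}\label{sec:prelim}

We take $T\ge3$. The symbol $\nabla$ denotes a sub-gradient, and $\|z\|_A^2=z^\top Az$. Unless indicated otherwise, $O(\cdot)$ hides absolute constants from here on. All lemmas are proved in the Appendix.

\paragraph{Assumptions.}

\begin{assumption}\label{as:K}
The set $\K\subset\R^n$ is non-empty, compact and convex, with diameter at most $1$.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_t:\R^n\to\R$ is convex, with $\|\nabla f_t\|\le1$ on $\K$. For a known $m\ge0$ and all $x,u\in\K$,
\[
f_t(u)\ge f_t(x)+\langle\nabla f_t(x),u-x\rangle+\tfrac m2\|u-x\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:g}
Each $g_t:\R^n\to\R$ is convex, with $\|\nabla g_t\|\le1$ and $g_t\le1$ on $\K$.
\end{assumption}

The unit bounds are obtained by rescaling. General convex losses correspond to $m=0$. The next assumption takes the place of feasibility.

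\begin{assumption}[Random order]\label{as:order}
A list $\gamma_1,\dots,\gamma_T$ of constraints, unknown to the learner, is fixed in advance, and $g_t=\gamma_{i_t}$. Let $\F_{t-1}$ be the history of the indices, losses and actions of rounds $1,\dots,t-1$. Given $\F_{t-1}$ and $x_t$, the index $i_t$ is uniform among those not yet used.
\end{assumption}

In particular, $f_t$ may depend on the list and on $i_1,\dots,i_t$.

\paragraph{Squared penalties.}
Squaring supplies curvature, although $\ell_t$ need be neither smooth nor strongly convex.

\begin{lemma}\label{lem:square}
Let Assumptions~\ref{as:K} and~\ref{as:g} hold.
\begin{enumerate}[label=(\alph*)]
\item For $x,u\in\K$ and $p=g_t^+(x)\nabla g_t(x)$,
\[
\ell_t(x)-\ell_t(u)\le2\langle p,x-u\rangle-\langle p,x-u\rangle^2 .
\]
\item For $u\in\Z$ and $v\in\K$,
\[
\sum_{t=1}^T\bigl(g_t^+(v)-g_t^+(u)\bigr)^2\le L_T(v)-B .
\]
In particular, each $\ell_t$ is constant on $\Z$.
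\end{enumerate}
\end{lemma}

\paragraph{Proximal steps.}
The following standard inequality plays the role that firm non-expansiveness plays for CLASP.

\begin{lemma}\label{lem:step}
Let $A'\succeq A\succ0$, let $\phi:\R^n\to\R$ be convex, and let $\widehat x,p\in\R^n$. Put
\[
x=\argmin_{z\in\K}\bigl\{\|z-\widehat x\|_A^2+\phi(z)\bigr\},\qquad \widehat x'=x-(A')^{-1}p .
\]
Then every $u\in\K$ satisfies
\[
2\langle p,x-u\rangle+\phi(x)-\phi(u)\le\|u-\widehat x\|_A^2-\|u-\widehat x'\|_{A'}^2+\|u-x\|_{A'-A}^2+\|p\|_{(A')^{-1}}^2 .
\]
\end{lemma}

\section{The CLIC algorithm}

CLIC (Algorithm~\ref{alg:clic}) runs two sequences. The \emph{pilot} $y_t$ ignores the losses and minimizes the penalties. The played point $x_t$ minimizes the loss plus $\lambda_t$ times the penalty. Both take into account the \emph{history term}
\begin{equation}\label{eq:h}
h_t(x)=\frac{L_{t-1}(x)-\min_{\K}L_{t-1}}{T-t+1},
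\end{equation}
which is convex, non-negative on $\K$, and known before round $t$. We set $\alpha_t=\sqrt t$ if $m=0$, and $\alpha_t=mt/2$ if $m>0$.

\begin{algorithm}[ht]
\caption{CLIC}\label{alg:clic}
\begin{algorithmic}
\Require action set $\K$, horizon $T$, confidence parameter $\nu\ge1$ (by default $\nu=1$)
\State Choose $\widehat x_1=\widehat y_1\in\K$
\State Set $w_1=1$, $a_0=1/8$, $\kappa_0=32\nu$, $V_0=0$, $A_0=a_0I$, $Q_0=\kappa_0I$
\For{$t=1,\dots,T$}
\State $\kappa_t=32\bigl(\nu+\min\{n,\sqrt{V_{t-1}/\Lambda}\}\bigr)$
\State $y_t=\argmin_{y\in\K}\{\|y-\widehat y_t\|_{Q_{t-1}}^2+3h_t(y)\}$
\If{$w_t<T$} \Comment{the round is \emph{active}}
\State $\lambda_t=w_t/(\kappa_t+4h_t(y_t))$ and $a_t=\max\{a_{t-1},w_t/8\}$
\State $x_t=\argmin_{x\in\K}\{\|x-\widehat x_t\|_{A_{t-1}}^2+\lambda_th_t(x)\}$
\Else
\State $\lambda_t=0$, $x_t=y_t$, $w_{t+1}=w_t$
\EndIf
\State Play $x_t$ and observe $f_t,g_t$
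\State $r_t=g_t^+(x_t)$, \ $s_t=g_t^+(y_t)$, \ $V_t=V_{t-1}+r_t^2+s_t^2$
\State $p_t=r_t\nabla g_t(x_t)$, \ $q_t=s_t\nabla g_t(y_t)$
\State $Q_t=\kappa_tI+\sum_{j\le t}q_jq_j^\top$ and $\widehat y_{t+1}=y_t-Q_t^{-1}q_t$
\If{the round is active}
\State $A_t=(\alpha_t+a_t)I+\sum_{j\le t}\lambda_jp_jp_j^\top$
\State $\widehat x_{t+1}=x_t-A_t^{-1}\bigl(\tfrac12\nabla f_t(x_t)+\lambda_tp_t\bigr)$
\State $c_t=\lambda_t\|p_t\|_{A_t^{-1}}^2$ and $d_t=r_t^2-\tfrac14(r_t+s_t)^2$
\State $w_{t+1}=w_t+\lambda_t\bigl(d_t-2c_t-\tfrac12h_t(y_t)\bigr)-2(a_t-a_{t-1})+1/T$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The number $w_t$ is a \emph{balance}, and $\lambda_t$ is the part of it staked in round $t$. The payoff $d_t$ is a lower bound on the penalty that would have been saved by playing the midpoint
\[
v_t=\tfrac12(x_t+y_t).
\]
If $x_t$ keeps paying more than the pilot, the balance grows geometrically. Lemma~\ref{lem:regret} will treat the balance as credit against regret. Once it reaches $T$, it covers all the remaining losses, and CLIC follows the pilot.

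The active rounds form an initial segment $1,\dots,\tau$. We put $c_t=0$ for $t>\tau$, and $c_t'=\|q_t\|_{Q_t^{-1}}^2$ for all $t$. Note that $\kappa_t$ is non-decreasing and at least $32\nu$.

\section{Bounding $\CCV_{T,2}$}\label{sec:ccv}

The four lemmas of this section are deterministic. They require only Assumptions~\ref{as:K} to~\ref{as:g}, and they hold for any convex functions $h_t$ that are non-negative on $\K$. Define
\[
B'=\min_{u\in\K}\sum_{t=1}^T\bigl(\ell_t(u)+3h_t(u)\bigr).
\]
We first compare the pilot with $B'$, and then the learner with the pilot.

\begin{lemma}\label{lem:pilot}
$\sum_{t=1}^T\bigl(s_t^2+3h_t(y_t)\bigr)\le B'+\kappa_T+\sum_{t=1}^Tc_t'$.
\end{lemma}

\begin{lemma}\label{lem:balance}
The balance stays in $[1/T,2T]$, and
\[
\sum_{t=1}^Tr_t^2\le\sum_{t=1}^T\bigl(s_t^2+3h_t(y_t)\bigr)+7\kappa_T\Lambda+8\sum_{t=1}^Tc_t .
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
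$\sum_{t=1}^T(c_t+c_t')\le\kappa_T\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:ccv}
$\CCV_{T,2}\le B'+O\bigl(\nu\Lambda+\Psi(B')\bigr)$.
\end{lemma}

\section{Analysis of CLIC}\label{sec:analysis}

\paragraph{Regret on an arbitrary sequence.}
Let
\[
R_T=\begin{cases}2\sqrt T+3&\text{if }m=0,\\ (1+\ln T)/m+3&\text{if }m>0,\end{cases}
\]
and let $\Delta_t(u)=(\ell_t+h_t)(u)-(\ell_t+h_t)(v_t)$. The next lemma holds in the same generality as Section~\ref{sec:ccv}. It says that the regret against $u$ can exceed $R_T$ only if the midpoints have beaten $u$ on the weighted penalties.

\begin{lemma}\label{lem:regret}
For every $u\in\K$,
\[
\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr)\le R_T-a_\tau+\sum_{t=1}^T\lambda_t\Delta_t(u).
\]
\end{lemma}

\paragraph{Random order.}
The history term~\eqref{eq:h} costs little at a least-squares solution.

\begin{lemma}\label{lem:history}
Under Assumptions~\ref{as:K} to~\ref{as:order}, every $u\in\Z$ satisfies
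\[
\E\sum_{t=1}^Th_t(u)\le\min\bigl\{4\sqrt B,\ 9n(1+\Lambda)\bigr\}.
\]
\end{lemma}

\begin{theorem}[Convex and strongly convex losses]\label{thm:main}
Under Assumptions~\ref{as:K} to~\ref{as:order}, CLIC achieves
\[
\E\,\Reg\le R_T,\qquad \Pr(\Reg>R_T)\le(1+\log_2T)\,e^{-\nu/2},
\]
and
\[
\E\,\CCV_{T,2}\le B+O\Bigl(\nu\log T+\min\bigl\{n\log T,\sqrt{B\log T}\bigr\}\Bigr).
\]
If $B=0$, then $\Reg\le R_T$ and $\CCV_{T,2}=O(\nu\log T)$ in every order.
\end{theorem}

\begin{proof}
The function $L_T$, and hence $B$ and $\Z$, do not depend on the order. Fix $u\in\Z$ and write $\Delta_t=\Delta_t(u)$. By Lemma~\ref{lem:square}(b), $\ell_t$ and $h_t$ are constant on $\Z$, so $\Delta_t$ does not depend on this choice. We may therefore apply Lemma~\ref{lem:regret} to the best point of $\Z$ in hindsight, although that point is random:
\begin{equation}\label{eq:reg}
\Reg\le R_T-a_\tau+\sum_{t=1}^T\lambda_t\Delta_t .
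\end{equation}

\emph{Expected regret.}
The penalties not yet revealed before round $t$ add up to $L_T-L_{t-1}$. By~\eqref{eq:h},
\[
\E\bigl[(\ell_t+h_t)(x)\mid\F_{t-1}\bigr]=\frac{L_T(x)-\min_\K L_{t-1}}{T-t+1}\qquad(x\in\K).
\]
The quantities $\lambda_t$ and $v_t$ are determined by $\F_{t-1}$. Thus
\[
\E[\Delta_t\mid\F_{t-1}]=-\mu_t,\qquad \mu_t=\frac{L_T(v_t)-B}{T-t+1}\ge0 .
\]
Taking expectations in~\eqref{eq:reg} gives $\E\,\Reg\le R_T$.

\emph{Tail bound.}
Given $\F_{t-1}$, the variable $\Delta_t+\mu_t$ is the centered version of $\ell_t(u)-\ell_t(v_t)$. Its absolute value is at most $2$. Also
\[
|\ell_t(u)-\ell_t(v_t)|\le2|g_t^+(u)-g_t^+(v_t)|,
\]
so by Lemma~\ref{lem:square}(b) its conditional variance is at most $4\mu_t$. Since $e^z\le1+z+z^2$ for $z\le1$,
\begin{equation}\label{eq:mgf}
\E\bigl[e^{\theta\Delta_t}\mid\F_{t-1}\bigr]\le e^{-\theta\mu_t+4\theta^2\mu_t}\le1\qquad(0\le\theta\le\tfrac14).
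\end{equation}
In active rounds,
\begin{equation}\label{eq:lam}
\lambda_t\le\frac{w_t}{32\nu}\le\frac{a_t}{4\nu}.
\end{equation}
Fix $b>0$. Let $\theta_t=\nu\lambda_t/(2b)$ if round $t$ is active and $a_t<2b$, and let $\theta_t=0$ otherwise. Then $\theta_t\in[0,1/4]$ is determined by $\F_{t-1}$. By~\eqref{eq:mgf} and Markov's inequality,
\[
\Pr\Bigl(\sum_t\theta_t\Delta_t\ge\nu/2\Bigr)\le e^{-\nu/2}.
\]
By~\eqref{eq:reg}, this event occurs whenever $\Reg>R_T$ and $b\le a_\tau<2b$. As $1/8\le a_\tau<T/8$, a union bound over $b=2^j/8$ with $0\le j\le\log_2T$ proves the tail bound.

\emph{Violation.}
We have $B'\le B+3\sum_th_t(u)$. Lemma~\ref{lem:history} gives both $\E B'\le B+O(\Psi(B))$ and $\E B'\le B+12\sqrt B\le7B+6$. The function $\Psi$ is concave and non-decreasing, so
\[
\E\,\Psi(B')\le\Psi(7B+6)=O(\Psi(B)).
\]
The claim follows from Lemma~\ref{lem:ccv}.

\emph{Consistent constraints.}
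If $B=0$, then $\ell_t(u)=h_t(u)=0$ for all $t$, whatever the order. Hence $\Delta_t\le0$ and $B'=0$, and we conclude by~\eqref{eq:reg} and Lemma~\ref{lem:ccv}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The regret rates of Theorem~\ref{thm:main} are optimal already without constraints \citep{abernethy2008}. We now show that neither term in its excess bound can be improved. Learners in this section may be randomized and may store everything they see. An \emph{instance} is a list of constraints together with a rule for choosing the losses, subject to Assumptions~\ref{as:K} to~\ref{as:order} with $m=0$.

\paragraph{Fixed dimension.}
The first bound adapts the lower bound for online regression \citep{vovk2001,gaillard2019} to our normalization. It is $\Omega(n\log T)$ when $n\le T^{1/3}$.

\begin{theorem}\label{thm:fixed}
Let $\K$ be the ball of radius $1/2$ about the origin of $\R^n$. For every learner there is an instance with zero losses and
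\[
\E\,\Exc\ge\frac{3n}{16}\ln\Bigl(1+\frac{T}{30n^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\rho=1/(4\sqrt n)$. Draw the coordinates of $\theta\in\K$ independently with density $\rho^{-1}\cos^2(\pi z/(2\rho))$ on $[-\rho,\rho]$. This prior has Fisher information $\pi^2/\rho^2=16\pi^2n$. Given $\theta$, draw independent constraints $g_t(x)=|x_{I_t}-Y_t|$, where $I_t$ is a uniform coordinate and $Y_t\in\{\pm1/2\}$ has mean $\theta_{I_t}$. Each constraint carries Fisher information at most $16/(3n)$ about a given coordinate of $\theta$.

The van Trees inequality \citep{gill1995} bounds the Bayes squared error of any estimator from below by the reciprocal of the prior information plus the expected sample information. We apply it to each coordinate, conditioning on the others:
\[
\E\bigl[\ell_t(x_t)-\ell_t(\theta)\bigr]=\frac1n\,\E\|x_t-\theta\|^2\ge\frac{3n/16}{t-1+3\pi^2n^2}.
\]
Sum over $t$, and use $B\le L_T(\theta)$ and $3\pi^2<30$. This gives the bound on average. Conditionally on the multiset of constraints, their order is uniformly random, so some list attains it.
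\end{proof}

\paragraph{High dimension.}
Here the losses matter. They lead the learner, $\Theta(\log T)$ times, to a block of coordinates about which the past says nothing. Phases of geometrically growing weight are also used by \citet{sarkar2026}. Coordinates left untouched by a sample go back to \citet{shalev2009}.

\begin{theorem}\label{thm:free}
For every $\varepsilon\in(0,1)$ there are $c>0$ and $T_0$ with the following property. For all $T\ge T_0$ and $B_0\in[0,T]$ there is a Euclidean ball $\K$ such that, if a learner has $\E\,\Reg\le T^{1-\varepsilon}$ on all instances over $\K$, then on some instance with $B\le B_0$ it has
\[
\E\,\Exc\ge c\bigl(\ln T+\sqrt{B_0\ln T}\bigr).
\]
\end{theorem}

\begin{proof}
Let $J=\lfloor\frac\varepsilon2\log_{32}T\rfloor$ and $N=\lfloor T/(4J)\rfloor$. For large $T$ we have $J\ge1$ and $N\ge T/(8J)$. Put
\[
(b,\beta)=\begin{cases}(1,0)&\text{if }B_0<J,\\ (\lfloor B_0/J\rfloor,\,1/2)&\text{otherwise.}\end{cases}
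\]

\emph{Constraints.}
Mark $bJ\le T$ of the indices and divide them into $b$ groups of size $J$. Let $j(i)\in\{1,\dots,b\}$ be the group of a marked index $i$. There is a coordinate $x[P,j]$ for each $P\subset\{1,\dots,T\}$ and each $0\le j\le b$, and $\K$ is the ball of radius $1/2$ about the origin. Draw independent uniform signs $\sigma_{P,j}$. Unmarked constraints are identically zero, and marked ones are
\[
\gamma_i(x)=\beta+\frac12\max_{P\not\ni i}\Bigl(\frac{x[P,0]}{\sqrt b}-\sigma_{P,j(i)}\,x[P,j(i)]\Bigr)^+ .
\]
Assumption~\ref{as:g} holds. The origin minimizes every penalty. Thus $B=bJ\beta^2\le B_0$, and $\Exc$ is the sum of the non-negative terms $\ell_t(x_t)-\ell_t(0)$.

Define $u_P\in\K$ by $u_P[P,0]=1/4$ and $u_P[P,j]=\sigma_{P,j}/(4\sqrt b)$ for $j\ge1$, with all other coordinates zero. It has the same penalties as the origin, so $u_P\in\Z$.

\emph{Losses.}
Divide the first $JN$ rounds into $J$ phases of length $N$. Let $P_k$ be the set of indices drawn before phase $k$. During that phase,
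\[
f_t(x)=32^{k-J}\bigl(\tfrac14-x[P_k,0]\bigr)^+ .
\]
After the last phase the losses vanish. Call a round of phase $k$ \emph{low} if $x_t[P_k,0]<1/8$, and let $N_k$ be the number of such rounds.

Consider the instance whose losses vanish already after phase $k$. Up to that time the learner behaves as in the full instance, so its loss is at least $32^{k-J}N_k/8$. The point $u_{P_k}$ loses nothing in phase $k$, and at most $32^{k-J}N/124$ before it. The regret guarantee gives, for large $T$,
\begin{equation}\label{eq:low}
\E N_k\le\frac{8N}{124}+8\cdot32^JT^{1-\varepsilon}\le\frac{8N}{124}+8T^{1-\varepsilon/2}\le\frac N4 .
\end{equation}

\emph{Excess.}
For $t$ in phase $k$, let $U_t$ be the set of unused marked indices whose group has not yet appeared in this phase. A given marked index has been used with probability at most $JN/T\le1/4$. Its group has appeared in the phase with probability at most $JN/T\le1/4$. Hence $\E|U_t|\ge bJ/2$. Since $|U_t|\le bJ$, inequality~\eqref{eq:low} yields
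\[
\sum_{t\in\text{phase }k}\Pr(i_t\in U_t,\ t\text{ is not low})\ge\frac1T\Bigl(\frac{NbJ}2-\frac{NbJ}4\Bigr)\ge\frac b{32}.
\]
If $i_t\in U_t$, the sign $\sigma_{P_k,j(i_t)}$ occurs in no earlier constraint. Indeed, constraints of earlier phases have indices in $P_k$, and the earlier constraints of this phase are unmarked or belong to other groups. The sign is therefore still uniform given $x_t$ and the indices drawn. If the round is not low, then with probability at least $1/2$ we get $g_t(x_t)\ge\beta+\delta$, where $\delta=1/(16\sqrt b)$. Summing over the phases,
\[
\E\,\Exc\ge\frac{Jb}{64}\,(2\beta\delta+\delta^2).
\]
If $B_0<J$, the right side is $2^{-14}J$. Otherwise it is at least $2^{-10}J\sqrt b$, and $J\sqrt b\ge\max\{J,\sqrt{JB_0/2}\}$. As $J=\Theta(\varepsilon\ln T)$, the bound holds on average over the signs, and hence for some choice of them.
\end{proof}

\paragraph{The order matters.}
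A two-phase argument in the manner of \citet{mannor2009} shows that Assumption~\ref{as:order} cannot simply be deleted.

\begin{proposition}\label{prop:order}
Let $\K=[0,1]$ and let $T$ be even. For every learner there is a deterministic sequence of affine losses and constraints, satisfying Assumptions~\ref{as:f} and~\ref{as:g}, on which $\E\,\Exc\ge T/32$ or $\E\,\Reg\ge T/8$.
\end{proposition}

\begin{proof}
In the first half use $f_t(x)=-x$ and $g_t(x)=x$, and let $S=\E\sum_{t\le T/2}x_t$. In the second half use $f_t=0$. If $S\ge T/8$, continue with $g_t=0$. Then $B=0$ and $\E\,\Exc\ge2S^2/T\ge T/32$. Otherwise continue with $g_t(x)=1-x$. Then $\Z=\{1/2\}$ and $\E\,\Reg=T/4-S\ge T/8$.
\end{proof}

\paragraph{The square matters.}
On $[0,1]$, let a fair coin choose each $g_t$ between $x$ and $1-x$. Every learner has $\E\,\CCV_{T,1}=T/2$, while the best point in hindsight pays $T/2-\Theta(\sqrt T)$ in expectation. A logarithmic excess is thus impossible for the linear metric, even in one dimension and without losses.

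\section{Extensions}\label{sec:ext}

Lemmas~\ref{lem:ccv} and~\ref{lem:regret} allow the choice $h_t\equiv0$. CLIC then stores no constraints. It keeps $O(n^2)$ numbers and projects onto $\K$, in a matrix norm, at most twice per round. Since now $B'=B$,
\[
\CCV_{T,2}\le B+O\bigl(\nu\Lambda+\Psi(B)\bigr)\qquad\text{on every sequence.}
\]
This variant also has small regret in two further settings.

\paragraph{Noisy constraints.}
Suppose that a fixed $u\in\K$ minimizes $x\mapsto\E[\ell_t(x)\mid\F_{t-1}]$ over $\K$ in every round, where $\F_{t-1}$ is the past. Then $\E[\lambda_t\Delta_t(u)]\le0$, so the expected regret against $u$ is at most $R_T$. This covers i.i.d.\ constraints, with $u$ any minimizer of the mean penalty. It also covers equations $g_t(x)=|\langle z_t,x-u\rangle-\xi_t|$ that satisfy Assumption~\ref{as:g}, where $z_t$ is adversarial and the noise $\xi_t$ has mean zero given $z_t$ and the past.

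\paragraph{Adversarial order with a budget.}
By~\eqref{eq:lam} and $\Delta_t(u)\le\ell_t(u)$, we have $\sum_t\lambda_t\Delta_t(u)\le a_\tau L_T(u)/(4\nu)$. In any order, the regret is therefore at most $R_T$ against every $u$ with $L_T(u)\le4\nu$. If such a point exists, $\CCV_{T,2}=O(\nu\log T)$.

\section{Conclusions}

With squared penalties and shuffled constraints, COCO does not need a feasible point. CLIC has the unconstrained regret rates against the best least-squares solution. Its violation exceeds the least possible one by $O(n\log T)$, and by $O(\log T+\sqrt{B\log T})$ in any dimension.

Two questions remain. First, our lower bounds match these rates separately, and Theorem~\ref{thm:free} uses dimension exponential in $T$. We have not determined the optimal excess for every pair $(n,B)$. Second, the history term requires all past constraints. We do not know whether the bounds of Theorem~\ref{thm:main} can be attained without storing them.

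\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:square}}

(a) Let $r=g_t^+(x)\in[0,1]$ and $z=\langle\nabla g_t(x),u-x\rangle\in[-1,1]$. We must show that
\[
\ell_t(u)\ge r^2+2rz+r^2z^2 .
\]
This is clear if $r=0$. Otherwise $g_t(u)\ge r+z$. If $z\ge-r$, then $\ell_t(u)\ge(r+z)^2$, which suffices because $r\le1$. If $z<-r$, the right side equals $r(r+2z+rz^2)\le r(|z|-2|z|+|z|)=0$.

(b) Let $S$ be the sum in the statement, and let $0<\theta<1$. Each $g_t^+$ is convex and non-negative, so
\begin{align*}
B\le L_T\bigl((1-\theta)u+\theta v\bigr)&\le\sum_t\bigl((1-\theta)g_t^+(u)+\theta g_t^+(v)\bigr)^2\\
&=(1-\theta)B+\theta L_T(v)-\theta(1-\theta)S .
\end{align*}
Thus $(1-\theta)S\le L_T(v)-B$. Let $\theta\to0$.

\subsection{Proof of Lemma~\ref{lem:step}}

The objective defining $x$ is $\|\cdot\|_A^2$ plus a convex function. Optimality of $x$ therefore gives
\[
\|u-\widehat x\|_A^2+\phi(u)\ge\|x-\widehat x\|_A^2+\phi(x)+\|u-x\|_A^2 .
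\]
Hence $\phi(x)-\phi(u)\le\|u-\widehat x\|_A^2-\|u-x\|_A^2$. Add the identity
\[
2\langle p,x-u\rangle=\|u-x\|_{A'}^2-\|u-\widehat x'\|_{A'}^2+\|p\|_{(A')^{-1}}^2 .
\]

\subsection{Proof of Lemma~\ref{lem:pilot}}

Let $u$ attain $B'$. Apply Lemma~\ref{lem:step} with $A=Q_{t-1}$, $A'=Q_t$, $\phi=3h_t$ and $p=q_t$. We have
\[
\|u-y_t\|_{Q_t-Q_{t-1}}^2\le\kappa_t-\kappa_{t-1}+\langle q_t,y_t-u\rangle^2,
\]
and Lemma~\ref{lem:square}(a) cancels the last term. This leaves
\begin{align*}
&s_t^2+3h_t(y_t)-\ell_t(u)-3h_t(u)\\
&\qquad\le\|u-\widehat y_t\|_{Q_{t-1}}^2-\|u-\widehat y_{t+1}\|_{Q_t}^2+\kappa_t-\kappa_{t-1}+c_t' .
\end{align*}
Sum over $t$ and use $\|u-\widehat y_1\|_{Q_0}^2\le\kappa_0$.

\subsection{Proof of Lemma~\ref{lem:balance}}

Consider an active round, and assume inductively that $w_1,\dots,w_t>0$. Write
\[
h=h_t(y_t),\qquad \eta=\frac1{\kappa_t+4h}\le\frac1{32},\qquad e=\frac{2(a_t-a_{t-1})}{w_t}.
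\]
With $N=e+\eta(2c_t+h/2)\ge0$, the update reads
\[
w_{t+1}=w_t(1+\eta d_t-N)+1/T .
\]
If $e>0$, then $w_t=8a_t$. So in all cases
\[
e=\frac14\Bigl(1-\frac{a_{t-1}}{a_t}\Bigr)\le\frac14\min\Bigl\{1,\ln\frac{a_t}{a_{t-1}}\Bigr\}.
\]
Also $c_t\le1$, because $A_t\succeq\lambda_tp_tp_t^\top$. Hence $N\le\frac14+\frac1{16}+\frac18=\frac7{16}$. The payoff satisfies
\begin{equation}\label{eq:mid}
d_t=\frac{r_t^2-s_t^2}2+\frac{(r_t-s_t)^2}4,\qquad
|d_t|=\frac{3r_t+s_t}4\,|r_t-s_t|\le|r_t-s_t|\le1 .
\end{equation}
Therefore $-\frac12\le\eta d_t-N\le\frac1{32}$, and $1/T\le w_{t+1}\le2T$.

For $z\ge-1/2$ we have $\ln(1+z)\ge z-z^2$. Moreover $(\eta d_t-N)^2\le2\eta^2d_t^2+N$. It follows that
\[
\ln\frac{w_{t+1}}{w_t}\ge\eta\,(d_t-2\eta d_t^2)-2N\ge\frac\eta2(r_t^2-s_t^2)-2N .
\]
The last step is where the midpoint is needed: the term $(r_t-s_t)^2/4$ in~\eqref{eq:mid} absorbs $2\eta d_t^2$.

Multiply by $2\kappa_t$. Since $0\le1-\kappa_t\eta=4h\eta\le h/8$ and $4\kappa_tN\le4\kappa_te+8c_t+2h$, we obtain
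\begin{equation}\label{eq:round}
r_t^2-s_t^2\le2\kappa_t\ln\frac{w_{t+1}}{w_t}+\kappa_t\ln\frac{a_t}{a_{t-1}}+8c_t+3h_t(y_t).
\end{equation}
The numbers $\omega_t=\ln(Tw_t)$ lie in $[0,3\Lambda]$. As $\kappa_t$ is non-decreasing, summation by parts gives
\[
\sum_{t\le\tau}\kappa_t(\omega_{t+1}-\omega_t)\le\kappa_\tau\omega_{\tau+1}\le3\kappa_T\Lambda .
\]
Since $a_t$ is non-decreasing and $a_\tau/a_0\le T$, we also have $\sum_{t\le\tau}\kappa_t\ln(a_t/a_{t-1})\le\kappa_T\Lambda$. Sum~\eqref{eq:round} over the active rounds, and note that $r_t=s_t$ in the others.

\subsection{Proof of Lemma~\ref{lem:cost}}

Suppose first that $\sqrt{V_{T-1}/\Lambda}\ge n$, so that $\kappa_T\ge32n$. Let $M_t=I/8+\sum_{j\le t}\lambda_jp_jp_j^\top$. For $t\le\tau$ we have $M_t\preceq A_t$, and so
\[
c_t\le\lambda_t\|p_t\|_{M_t^{-1}}^2=1-\frac{\det M_{t-1}}{\det M_t}\le\ln\frac{\det M_t}{\det M_{t-1}} .
\]
Because $\lambda_j\le T/32$ and $\|p_j\|\le1$, this yields $\sum_tc_t\le n\ln(1+T^2/4)\le2n\Lambda$. The same argument with $32I+\sum_{j\le t}q_jq_j^\top\preceq Q_t$ gives $\sum_tc_t'\le n\ln(1+T/32)\le n\Lambda$. The total is at most $3n\Lambda\le\kappa_T\Lambda$.

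Otherwise, for every $t\le T$,
\[
\kappa_t\ge32\bigl(1+\sqrt{V_{t-1}/\Lambda}\bigr)\ge16\sqrt{V_t/\Lambda},
\]
where we used $V_t\le V_{t-1}+2$ and $\Lambda\ge1$. In active rounds $A_t\succeq(w_t/8)I$ and $\lambda_t\le w_t/\kappa_t$, so $c_t\le8r_t^2/\kappa_t$. Likewise $c_t'\le s_t^2/\kappa_t$ in all rounds. Omitting the rounds with $V_t=0$, which contribute nothing,
\[
\sum_t(c_t+c_t')\le\frac{\sqrt\Lambda}2\sum_t\frac{V_t-V_{t-1}}{\sqrt{V_t}}\le\sqrt{\Lambda V_T}\le\kappa_T\Lambda .
\]

\subsection{Proof of Lemma~\ref{lem:ccv}}

Let $X=\kappa_T\Lambda$. Lemmas~\ref{lem:pilot} to~\ref{lem:cost} give
\[
\sum_ts_t^2\le B'+2X,\qquad \CCV_{T,2}=\sum_tr_t^2\le B'+16X .
\]
By definition, $X\le32(\nu+n)\Lambda$. In addition $V_T\le2B'+18X$, so
\[
X\le32\nu\Lambda+32\sqrt{\Lambda V_T}\le32\nu\Lambda+32\sqrt{2\Lambda B'}+32\sqrt{18\Lambda X}.
\]
The last term is at most $X/2+O(\Lambda)$, whence $X=O(\nu\Lambda+\sqrt{\Lambda B'})$. The two bounds together give $X=O(\nu\Lambda+\Psi(B'))$.

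\subsection{Proof of Lemma~\ref{lem:regret}}

Fix $u\in\K$ and an active round $t$. Let
\[
\Phi_t=\|u-\widehat x_t\|_{A_{t-1}}^2,\qquad \rho_t=\Bigl(\alpha_t-\alpha_{t-1}-\frac m2\Bigr)+\frac1{2\alpha_t}.
\]
The term in parentheses is non-negative for both choices of $\alpha_t$. Apply Lemma~\ref{lem:step} with $A=A_{t-1}$, $A'=A_t$, $\phi=\lambda_th_t$ and $p=\frac12\nabla f_t(x_t)+\lambda_tp_t$. By Assumption~\ref{as:f} and Lemma~\ref{lem:square}(a),
\begin{align*}
2\langle p,x_t-u\rangle\ge{}&f_t(x_t)-f_t(u)+\tfrac m2\|u-x_t\|^2\\
&+\lambda_t\bigl(r_t^2-\ell_t(u)\bigr)+\lambda_t\langle p_t,x_t-u\rangle^2 .
\end{align*}
On the other side,
\begin{align*}
\|u-x_t\|_{A_t-A_{t-1}}^2&=(\alpha_t-\alpha_{t-1}+a_t-a_{t-1})\|u-x_t\|^2+\lambda_t\langle p_t,x_t-u\rangle^2,\\
\|p\|_{A_t^{-1}}^2&\le\frac1{2\alpha_t}+2\lambda_tc_t .
\end{align*}
Using $\|u-x_t\|\le1$, we arrive at
\begin{align}
&f_t(x_t)-f_t(u)+\lambda_t\bigl(r_t^2+h_t(x_t)-(\ell_t+h_t)(u)\bigr)\notag\\
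&\qquad\le\Phi_t-\Phi_{t+1}+\rho_t+(a_t-a_{t-1})+2\lambda_tc_t .\label{eq:one}
\end{align}
By convexity,
\[
(\ell_t+h_t)(v_t)\le\tfrac14(r_t+s_t)^2+\tfrac12h_t(x_t)+\tfrac12h_t(y_t).
\]
Since $h_t(x_t)\ge0$, the factor multiplying $\lambda_t$ on the left of~\eqref{eq:one} is at least $d_t-\frac12h_t(y_t)-\Delta_t(u)$. Substituting the update of the balance,
\begin{align*}
&f_t(x_t)-f_t(u)+(w_{t+1}-w_t)+(a_t-a_{t-1})\\
&\qquad\le\Phi_t-\Phi_{t+1}+\rho_t+\frac1T+\lambda_t\Delta_t(u).
\end{align*}
Sum over $t\le\tau$, using $w_1=1$ and $\Phi_1\le a_0=1/8$:
\[
\sum_{t\le\tau}\bigl(f_t(x_t)-f_t(u)\bigr)+w_{\tau+1}\le3+\sum_{t=1}^T\rho_t-a_\tau+\sum_{t=1}^T\lambda_t\Delta_t(u).
\]
The inactive rounds add at most $T-\tau$ to the regret. This is at most $w_{\tau+1}$, because $w_{\tau+1}\ge T$ if $\tau<T$, and $w_{\tau+1}>0$ always. Finally, $\sum_t\rho_t\le2\sqrt T$ if $m=0$, and $\sum_t\rho_t\le(1+\ln T)/m$ if $m>0$.

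\subsection{Proof of Lemma~\ref{lem:history}}

We use two known comparison inequalities.
\begin{itemize}[leftmargin=*]
\item \emph{Sampling} \citep[Theorem~4]{hoeffding1963}; see \citet{gross2010} for the vector case. The expectation of a convex function of the sum of $t$ vectors drawn from a finite list without replacement is at most its expectation under drawing with replacement.
\item \emph{Contraction} \citep{meir2003}. Let $\epsilon_j$ be independent uniform signs. If $|\phi_j(z)-\phi_j(z')|\le|\chi_j(z)-\chi_j(z')|$ for all $j,z,z'$, then for any function $F$,
\[
\E\sup_z\Bigl[F(z)+\sum_j\epsilon_j\phi_j(z)\Bigr]\le\E\sup_z\Bigl[F(z)+\sum_j\epsilon_j\chi_j(z)\Bigr].
\]
\end{itemize}

Let $G_t=L_t(u)-\min_\K L_t$, so that $\sum_{t=1}^Th_t(u)=\sum_{t=0}^{T-1}G_t/(T-t)$. Since $u$ minimizes $L_T$ over $\K$, the sum and chain rules provide vectors $\zeta_i=\gamma_i^+(u)\nabla\gamma_i(u)$ whose average $\bar\zeta$ satisfies
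\begin{equation}\label{eq:opt}
\langle\bar\zeta,z\rangle\ge0\qquad\text{for all }z\in\K-u .
\end{equation}
They are fixed in advance, and $\sum_i\|\zeta_i\|^2\le B$. Write $X_j=\langle\zeta_{i_j},z\rangle\in[-1,1]$. Lemma~\ref{lem:square}(a), applied at the point $u$, gives
\begin{equation}\label{eq:gap}
G_t\le\sup_{z\in\K-u}\sum_{j\le t}\bigl(-2X_j-X_j^2\bigr).
\end{equation}

\emph{The bound in $B$.}
By~\eqref{eq:opt} and~\eqref{eq:gap}, $G_t\le2\|\sum_{j\le t}(\zeta_{i_j}-\bar\zeta)\|$. For $t\le T-1$, the variance formula for sampling without replacement gives
\[
\E\Bigl\|\sum_{j\le t}(\zeta_{i_j}-\bar\zeta)\Bigr\|^2\le\frac{t(T-t)}{T-1}\cdot\frac BT\le\frac{(T-t)B}T .
\]
Therefore
\[
\E\sum_{t=1}^Th_t(u)\le2\sqrt{B/T}\,\sum_{t=0}^{T-1}(T-t)^{-1/2}\le4\sqrt B .
\]

\emph{The bound in $n$.}
The right side of~\eqref{eq:gap} is a convex function of $\sum_{j\le t}(\zeta_{i_j},\zeta_{i_j}\zeta_{i_j}^\top)$. By the sampling inequality, we may bound its expectation as if the indices were independent.

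We now follow the offset symmetrization of \citet{liang2015}. Let $X_j'$ be defined from an independent copy of the indices. Then $\E X_j'\ge0$ for every $z\in\K-u$, by~\eqref{eq:opt}. Let $\psi(x)=2x+x^2/2$, which is $3$-Lipschitz on $[-1,1]$. With all suprema over $z\in\K-u$,
\begin{align*}
\E G_t&\le\E\sup\sum_{j\le t}\bigl(2X_j'-2X_j-X_j^2\bigr)\\
&=\E\sup\sum_{j\le t}\Bigl(\psi(X_j')-\psi(X_j)-\tfrac12(X_j')^2-\tfrac12X_j^2\Bigr)\\
&\le2\,\E\sup\sum_{j\le t}\Bigl(\epsilon_j\psi(X_j)-\tfrac12X_j^2\Bigr)\\
&\le2\,\E\sup\sum_{j\le t}\Bigl(3\epsilon_jX_j-\tfrac12X_j^2\Bigr).
\end{align*}
The third line swaps each index with its copy at random and splits the supremum. The fourth line is the contraction inequality.

Given the indices, the vector $(X_1,\dots,X_t)$ ranges within a subspace of dimension at most $n$. Let $\Pi$ be the orthogonal projector onto it. The last supremum is at most $\frac92\|\Pi\epsilon\|^2$, whose mean is at most $\frac92n$. Hence $\E G_t\le9n$, and
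\[
\E\sum_{t=1}^Th_t(u)\le9n\sum_{j=1}^T\frac1j\le9n(1+\Lambda).
\]

\end{document}
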